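\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Level-Set Variational Representations of Divergences and their Minimax-Optimal Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational formulas express an $f$-divergence as a supremum over test functions. Birrell, Katsoulakis and Pantazis tightened these formulas by a second optimization over a family of transformations. Their theorem is qualitative, concerns exact expectations, and requires the test functions to include either the optimizer or all bounded functions. We strengthen it in each respect by optimizing separately over a level set at each value of the likelihood ratio. The resulting representation dominates theirs for every family of transformations. We characterize when it is exact and show that the probabilities of the level sets determine no better bound. Our main result is a finite-sample version. If the level sets have VC dimension $V$, the error with $n$ samples is bounded by the sum of two explicit moduli of $f$. The constant is universal, and no smoothness of $f$ and no bound on the test functions is needed. For every bounded $f$-divergence and $4\log\log(en)\le V\le n$, we prove a matching minimax lower bound. The optimal rate is $\sqrt{V/n}$ for the Hellinger divergence and $(V/n)^{2/3}+n^{-1/2}$ for the Jensen--Shannon divergence. We also find the optimal rates for the Kullback--Leibler and $\chi^2$ divergences under moment conditions.
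\end{abstract}

\section{Introduction}

Divergences between high-dimensional distributions are commonly estimated by maximizing an empirical objective over a class of test functions \cite{NWJ,MINE}. The quality of the estimate depends on two things: how much of the divergence the class captures, and how much the maximization overfits the sample.

Birrell, Katsoulakis and Pantazis \cite{BKP} addressed the first question. Generalizing the use of shifts in \cite{BT,Ruderman}, they showed that optimizing the Legendre objective over any family of transformations of the test function yields a tighter objective with the same maximum. Their theorem does not say how far this tightening can go or what happens when the class misses the optimizer. It also gives no error bound: the variance analysis in \cite[Sec.~IV]{BKP} is for a fixed test function, and the error of the optimized estimator is left aside.

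We answer these questions through the level sets of the test functions. Theorem~\ref{thm:main} gives a representation that is at least as tight as those of \cite{BKP}, and can be tighter by an unbounded factor. It replaces their hypothesis on the test functions by a necessary and sufficient one, and it bounds the error at every sample size. Theorem~\ref{thm:lower} shows that no estimator improves on this bound by more than a universal constant. For smooth divergences, accuracy $\tau$ takes of order $V\tau^{-3/2}+\tau^{-2}$ samples, where uniform convergence would ask for $V\tau^{-2}$. The same upper bound holds for the estimators of \cite{BKP} themselves when their class contains the optimizer (Corollary~\ref{cor:BKP}).

The construction uses known ingredients. An $f$-divergence is an integral of Bayes risks \cite{LV,RW}, and the idea of substituting other risks in this integral appears in \cite{GLS}. Combining classifiers across costs is the ROC convex hull method \cite{PF}. Bach \cite{Bach} also moves a supremum inside an integral representation, using weighted $\chi^2$ divergences, linear features and operator-convex $f$. Agrawal and Horel \cite{AH} found the optimal lower bounds on $D_f$ in terms of mean differences. We do not claim the definition of our representation as new. Our contribution is its comparison with \cite{BKP} and, above all, its sharp finite-sample theory.

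The closest statistical results are those of Sreekumar and Goldfeld \cite{SG}. For VC-type classes they bound the estimation error by $\sqrt{V/n}$ times factors that grow with the sup norm of the test functions and with the slope of $f^*$ on their range. They also bound the approximation error of neural networks, which we do not. Wang and Lim \cite{WL} prove an asymptotic VC theorem for a restricted $f$-divergence, for classes with a convex cone structure. Gibbs and Tibshirani \cite{GT} combine one empirical risk minimizer per cost to obtain prediction guarantees of order $\sqrt{V/n}$, up to logarithms, for bounded proper losses. VC conditions on level sets of likelihood ratios are used for density estimation in \cite{BB,CL}. To our knowledge, the minimax risk of divergence estimation under such a condition was not known.

\section{Tightening the Variational Representation through Level Sets}

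\subsection*{Background}
For $0\le a<1<b\le\infty$, let $\mathcal F_1(a,b)$ consist of the convex $f:(a,b)\to\mathbb R$ with $f(1)=0$. Such an $f$ is extended to $[a,b]$ by continuity and by $+\infty$ elsewhere, and $f^*$ is its Legendre transform. The case $a<0$, allowed in \cite{BKP}, reduces to $a=0$, since restricting $f$ preserves $D_f$ and can only lower $f^*$.

A pair $(P,Q)$ of probability measures on $\Omega$ is \emph{admissible} if $aP\le Q\le bP$, the second condition being void for $b=\infty$. Put $\lambda=P+Q$, $\eta=dQ/d\lambda$ and $r=\eta/(1-\eta)$. We use the standard definition
\[
D_f(Q\|P)=E_P[f(r)]+f'(\infty)\,Q(r=\infty),
\]
which agrees with that of \cite{BKP} when $Q\ll P$. For $\psi\in L^1(Q)$ let
\[
H[\psi]=E_Q[\psi]-E_P[f^*(\psi)],
\]
with $H[\psi]=-\infty$ unless $f^*(\psi)$ is $P$-integrable and $Q$-a.s.\ finite. Let $\Phi\subset L^1(Q)$, let $\cT$ be a family of maps $\Phi\to L^1(Q)$ containing the identity, and set $H_\cT[\phi]=\sup_{T\in\cT}H[T(\phi)]$. Theorem~1 of \cite{BKP} assumes that $Q\ll P$, that $D_f<\infty$, and that $\Phi$ contains either all bounded measurable functions or the optimizer $\phi^*=f'(r)$. It concludes that
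\[
H[\phi]\le H_\cT[\phi]\le D_f(Q\|P)=\sup_{\phi\in\Phi}H_\cT[\phi].
\]

We label a threshold in three equivalent ways:
\[
\theta\in(0,\pi/2),\qquad t=\sin^2\theta,\qquad \gamma=\tan^2\theta=t/(1-t).
\]
Let $f''(d\gamma)$ be the second derivative measure of $f$ on $(a,b)$. Let $\mu$ be the measure $(1+\gamma)f''(d\gamma)$, written in whichever coordinate is convenient. Define
\[
R_t(A)=tP(A)+(1-t)Q(A^{\mathsf c}),\qquad A_t^*=\{\eta>t\}=\{r>\gamma\}.
\]
Then $R_t(A)-R_t(A_t^*)=\int_{A\triangle A_t^*}|\eta-t|\,d\lambda$. For admissible pairs, Taylor's formula for $f$ gives the classical identity \cite{LV,RW}
\begin{equation}\label{eq:LV}
D_f(Q\|P)=\int\big[t\wedge(1-t)-R_t(A^*_t)\big]\,\mu(dt).
\end{equation}

\subsection*{Theoretical Results}
Throughout, $\cA$ is a class of measurable sets containing $\emptyset$ and $\Omega$. The \emph{level-set representation} is
\begin{align}
D_f^\cA(Q\|P)&=\int_{(a,b)}\Big[\sup_{A\in\cA}\{Q(A)-\gamma P(A)\}-(1-\gamma)_+\Big]f''(d\gamma)\label{eq:def}\\
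&=\int\Big[t\wedge(1-t)-\inf_{A\in\cA}R_t(A)\Big]\mu(dt).\notag
\end{align}
Its estimator is $\widehat D^\cA_f=D^\cA_f(Q_n\|P_n)$, where $P_n,Q_n$ are the empirical measures of two independent samples of size $n$. In statistical statements we make the usual measurability assumption: every indicator of a set in $\cA$ is a pointwise limit of indicators from a fixed countable subclass.

The error is governed by the concave function
\[
G(u)=\int\min\{(1-t)u,\;t(1-u)\}\,\mu(dt),\qquad u\in[0,1].
\]
We call $f$ \emph{of bounded type} if $G(1/2)<\infty$. In that case $G$ is continuous, $G(0)=G(1)=0$, and \eqref{eq:LV} reads
\begin{equation}\label{eq:DG}
D_f(Q\|P)=2G(1/2)-\int G(\eta)\,d\lambda .
\end{equation}
For $(a,b)=(0,\infty)$ we have $2G(1/2)=f(0)+f'(\infty)$, so bounded type means that $D_f$ is bounded. The Kullback--Leibler (KL) and $\chi^2$ generators are of bounded type on $(0,M)$ for every finite $M$.

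Write $g(\theta)=G(\sin^2\theta)$. For an interval $I\subset[0,\pi/2]$ whose image under $\sin^2$ is $[u,v]$, let
\begin{equation}\label{eq:J}
J(I)=2G\Big(\frac{u+v}2\Big)-G(u)-G(v)=\int_{(u,v)}\min\{t-u,v-t\}\,\mu(dt).
\end{equation}
We define a first-order and a second-order modulus,
\begin{align*}
\omega_f(\epsilon)&=\sup\big\{|g(\theta)-g(\theta')|:\ |\theta-\theta'|^2\le\epsilon\big\},\\
\beta_f(\epsilon)&=\sup\Big\{\min_kJ(I_k):\ \sum_k|I_k|^{-2}\ge1/\epsilon\Big\}.
\end{align*}
The second supremum is over finite families of nondegenerate closed intervals in $[0,\pi/2]$ with disjoint interiors. The letters $C,c$ denote positive constants, universal unless stated otherwise.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal F_1(a,b)$ and let $(P,Q)$ be admissible.

(a) \emph{Tightness.} Let $\Phi$ and $\cT$ be arbitrary. If $\cA$ contains the sets $\{T(\phi)>y\}$ for all $\phi\in\Phi$, $T\in\cT$ and $y\in\mathbb R$, then
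\begin{equation}\label{eq:tight}
\sup_{\phi\in\Phi}H_\cT[\phi]\le D^\cA_f(Q\|P)\le D_f(Q\|P).
\end{equation}

(b) \emph{Exactness.} If $D_f(Q\|P)<\infty$, then
\[
D_f-D_f^\cA=\int\inf_{A\in\cA}\int_{A\triangle A_t^*}|\eta-t|\,d\lambda\;\mu(dt).
\]
In particular, $D^\cA_f=D_f$ if and only if $\inf_{A\in\cA}\lambda\big((A\triangle A_t^*)\cap\{\eta\ne t\}\big)=0$ for $\mu$-a.e.\ $t$.

(c) \emph{Optimality.} Suppose $\cA$ is closed under complements. There are an admissible pair $(\tilde P,\tilde Q)$ and sets $\tilde A$, $A\in\cA$, such that $\tilde P(\tilde A)=P(A)$, $\tilde Q(\tilde A)=Q(A)$ and $D_f(\tilde Q\|\tilde P)=D^\cA_f(Q\|P)$. Thus $D^\cA_f$ is the largest lower bound on $D_f$ determined by the set of points $(P(A),Q(A))$.

(d) \emph{Finite samples.} Suppose $f$ is of bounded type and $\cA$ has VC dimension at most $V$, where $1\le V\le n$. Then
\begin{align}
\E\big(\widehat D_f^\cA-D_f\big)_+&\le C\big[\beta_f(V/n)+\omega_f(1/n)\big],\label{eq:over}\\
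\E\big(D_f^\cA-\widehat D_f^\cA\big)_+&\le C\,\omega_f(1/n).\label{eq:under}
\end{align}
Consequently, $\E|\widehat D^\cA_f-D_f|\le (D_f-D_f^\cA)+C[\beta_f(V/n)+\omega_f(1/n)]$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first make three comments.

(i) Under the hypotheses of \cite[Thm.~1]{BKP} one has $\sup_\Phi H=D_f$, so all three terms in \eqref{eq:tight} coincide and that theorem is recovered.

(ii) Let $\cA(\Phi)$ consist of $\emptyset$, $\Omega$, the sets $\{\phi>y\}$ and $\{\phi\ge y\}$, and their complements. This one class satisfies the hypothesis of (a) for every family of monotone transformations. These include all the shift, scaling, affine and power families of \cite{BKP}.

(iii) Part (d) does not assume that the representation is exact. Moreover, an incomplete search over $\cA$ only lowers $\widehat D_f^\cA$, so \eqref{eq:over} holds for the output of any optimization algorithm. We make no claim about the running time needed to reach the suprema.

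\subsection*{Classes of Level Sets}
\begin{enumerate}
\item[a.] Half-spaces. If $\Phi$ consists of the linear functions on $\mathbb R^d$, then $\cA(\Phi)$ has VC dimension $d+1$. The representation is exact for every $f$ whenever $r$ is a monotone function of a quotient of affine functions with positive denominator. In general no function of a single linear form is then an optimizer.
\item[b.] Neural networks. For ReLU networks with $W$ weights and $L$ layers, $V\le CWL\log W$ \cite{BHLM}. No bound on the weights is needed.
\item[c.] Layered parities. On $\{0,1,2,\dots\}\times\{0,1\}^V$ put $\chi_w(x)=(-1)^{w\cdot x}$ and $\phi_w(z,x)=z+\frac13\chi_w(x)$, for $w\in\{0,1\}^V$. Let $\cA_V$ consist of $\emptyset$ and all sets $\{\phi_w>y\}$. A member of $\cA_V$ that meets the layer $\{z=k\}$ contains all higher layers, so a shattered set lies in one layer. On a layer there are at most $2^V+1$ traces. Hence $\cA_V$ has VC dimension at most $V$. This class gives our lower bounds.
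\end{enumerate}

\section{Global and Local Tightness Gains}

The first inequality in \eqref{eq:tight} can be strict by an unbounded factor. Take the $\chi^2$ divergence on $(0,1)$, with $P$ uniform and $Q((0,x])=x^q$, where $1/2<q<1$. Let $\Phi=\{1_{(0,x]}:0<x<1\}$, and let $\cT$ act by composition with arbitrary real functions. Each $T(\phi)$ is constant on two intervals, so
\[
H_\cT[1_{(0,x]}]\le\frac{(x^q-x)^2}{x(1-x)}\le\frac{1-\sqrt x}{1+\sqrt x}\le1 .
\]
Since $r$ is decreasing, Theorem~\ref{thm:main}(b) gives $D_f^{\cA(\Phi)}=\chi^2(Q\|P)=(1-q)^2/(2q-1)$. This tends to infinity as $q\downarrow1/2$.

In \cite{BKP}, gains are measured by the curvature at $\phi^*$. Suppose that $Q\ll P$, that $f^*$ is $C^3$ with $(f^*)''>0$ on an open interval, and that $\phi^*$ takes values in a compact subset of that interval. Put $b_*=E_P[(f^*)''(\phi^*)]$ and $dP^*=(f^*)''(\phi^*)dP/b_*$. By \cite[App.~D]{BKP}, the curvature of the affine-improved objective in a direction $\psi$ is $b_*$ times the residual variance of the \emph{linear} regression of $\psi$ on $\phi^*$ under $P^*$. Level sets remove the entire conditional expectation.

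\begin{proposition}
Under these assumptions, for every bounded measurable $\psi$,
\[
\limsup_{\delta\to0}\frac{2}{\delta^2}\Big(D_f-D_f^{\cA(\{\phi^*+\delta\psi\})}\Big)\le b_*\,E_{P^*}\big[\Var_{P^*}(\psi\mid\phi^*)\big].
\]
\end{proposition}
\begin{IEEEproof}
Let $u$ be bounded and Lipschitz. For small $|\delta|$ the map $y\mapsto y-\delta u(y)$ is increasing. It sends $\phi^*+\delta\psi$ to $\phi^*+\zeta$, where $\zeta=\delta(\psi-u(\phi^*))+O(\delta^2)$ uniformly. Since $(f^*)'(\phi^*)=r$, Taylor's formula gives $D_f-H[\phi^*+\zeta]=\frac12b_*E_{P^*}[\zeta^2]+O(|\delta|^3)$. By Theorem~\ref{thm:main}(a), the upper limit is at most $b_*E_{P^*}[(\psi-u(\phi^*))^2]$. Bounded Lipschitz functions are dense in $L^2$ of the law of $\phi^*$, so minimizing over $u$ finishes the proof.
\end{IEEEproof}

\section{Estimator Risk and Minimax Optimality}

Let $\cP(\cA)$ be the set of pairs for which every $A_t^*$ agrees $\lambda$-a.e.\ with a member of $\cA$. On $\cP(\cA)$ the representation is exact, so Theorem~\ref{thm:main}(d) bounds the risk by $C[\beta_f(V/n)+\omega_f(1/n)]$. The following converse is proved in Appendix~\ref{app:lower}.

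\begin{theorem}\label{thm:lower}
Let $f\in\mathcal F_1(0,\infty)$ be of bounded type, and let $V$ be a positive integer with $4\log\log(en)\le V\le n$. Then
\[
\inf_{\widehat D}\ \sup_{(P,Q)\in\cP(\cA_V)}\E\big|\widehat D-D_f(Q\|P)\big|\ \ge\ c\,\big[\beta_f(V/n)+\omega_f(1/n)\big],
\]
where the infimum is over all estimators.
\end{theorem}

The empirical suprema in \eqref{eq:def} do not depend on $f$. A single family of optimization problems, with no tuning parameter, therefore yields a rate-optimal estimator of every bounded $f$-divergence.

\begin{remark}
Theorem~\ref{thm:lower} concerns the worst class of a given dimension, and a particular class may be easier. For general $f$ we do not determine the minimax risk when $V<4\log\log(en)$. The examples in Section~\ref{sec:examples} are free of this restriction.
\end{remark}

Theorem~\ref{thm:main} also controls the estimators proposed in \cite{BKP},
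\[
\widehat D_{\Phi,\cT}=\sup_{\phi\in\Phi}\sup_{T\in\cT}\big\{E_{Q_n}[T(\phi)]-E_{P_n}[f^*(T(\phi))]\big\}.
\]

\begin{corollary}\label{cor:BKP}
Let $f\in\mathcal F_1(0,\infty)$ be $C^1$ and of bounded type. Suppose that $Q\ll P$, that $\phi^*\in\Phi$, and that every $T(\phi)$ takes values in $\{f^*<\infty\}$. If the sets $\{T(\phi)>y\}$ lie in a class $\cA$ of VC dimension at most $V\le n$, then
\[
\E|\widehat D_{\Phi,\cT}-D_f|\le C\big[\beta_f(V/n)+\omega_f(1/n)\big].
\]
\end{corollary}
The proof is at the end of Section~\ref{sec:proof}.

\section{Examples: Optimal Rates for Common Divergences}\label{sec:examples}

The $\alpha$-divergence has $f''(\gamma)=\gamma^{\alpha-2}$. Up to constant factors it is the Hellinger divergence for $\alpha=1/2$, KL for $\alpha=1$ and $\chi^2$ for $\alpha=2$. For $\alpha\ge1$ it is unbounded and cannot be estimated without a tail assumption (see \cite{MS} for KL). We then assume $Q\ll P$ and restrict the integral defining $\widehat D^\cA_f$ to $\gamma<M$. In the last row below we take $M=3(n/V)^{1/p}$.

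\begin{theorem}\label{thm:rates}
Let $1\le V\le n$. In each row, the rate bounds $\E|\widehat D_f^\cA-D_f|$ for every $\cA$ of VC dimension at most $V$ and every pair in $\cP(\cA)$ that satisfies the assumption. For $\cA=\cA_V$ it is also a lower bound on the minimax risk over these pairs. The constants depend only on $\alpha$, $p$ and $L$.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Divergence & Assumption & Rate\\ \hline
Total variation & none & $(V/n)^{1/2}$\\
$0<\alpha<1$ & none & $(V/n)^{\min\{\alpha,1-\alpha\}}$\\
Jensen--Shannon, Le Cam & none & $(V/n)^{2/3}+n^{-1/2}$\\
$\alpha\ge1$ & $r\le M$, with $2\le M\le n/V$ & $M^{\alpha-1}\big[(MV/n)^{2/3}+(M/n)^{1/2}\big]$\\
$\alpha\ge1$ & $E_P[r^p]\le L$ & $(V/n)^{\min\{2/3,\,1-\alpha/p\}}+n^{-1/2}$\\ \hline
\end{tabular}
\end{center}
In the last row $L>1$, $p>\alpha$ and $p\neq3\alpha$.
\end{theorem}

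The proof is in Appendix~\ref{app:rates}. The exponent $2/3$ is familiar from isotonic regression, which corresponds to $V=1$. In the third row, and for KL with a moment of order $p>3$, the parametric rate $n^{-1/2}$ persists up to $V\asymp n^{1/4}$ and no further.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection*{Parts (a)--(c)}
The second inequality in \eqref{eq:tight} and the identity in (b) follow by comparing \eqref{eq:LV} with \eqref{eq:def}. The criterion in (b) holds because the finite measures $|\eta-t|\,d\lambda$ and $1_{\eta\ne t}\,d\lambda$ are mutually absolutely continuous.

For the first inequality, let $\psi=T(\phi)$ satisfy $H[\psi]>-\infty$. Subtract $f'_+(1)(x-1)$ from $f$ and $f'_+(1)$ from $\psi$. This changes neither $H[\psi]$ nor $f''$, and it gives $f^*(0)=0$ and $1\in\partial f^*(0)$. Let $Y$ be the interior of $\{f^*<\infty\}$, and let $\gamma(y)\in[a,b]$ be the right derivative of $f^*$ on $Y$. Then $\gamma(y)\ge1$ for $y>0$ and $\gamma(y)\le1$ for $y<0$. Write $\psi=\int_0^\psi dy$ and $f^*(\psi)=\int_0^\psi\gamma(y)\,dy$. Fubini's theorem gives
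\[
H[\psi]=\int_Y\big[Q(\psi>y)-\gamma(y)P(\psi>y)-(1-\gamma(y))_+\big]\,dy .
\]
By admissibility, the integrand is nonpositive where $\gamma(y)\in\{a,b\}$. Elsewhere it is at most the integrand of \eqref{eq:def} at $\gamma(y)$. The map $\gamma(\cdot)$ is a generalized inverse of $f'$, so it carries Lebesgue measure on $\{a<\gamma(y)<b\}$ to $f''$. Hence $H[\psi]\le D_f^\cA$, which proves (a).

Part (c) is the standard construction of a binary experiment with a prescribed testing region, in the spirit of \cite{Blackwell}. Let $Z\subset[0,1]^2$ be the closed convex hull of the points $(P(A),Q(A))$. It contains $(0,0)$ and $(1,1)$ and is symmetric about $(\frac12,\frac12)$. Its upper boundary $\zeta$ is concave, continuous and nondecreasing, with $\zeta(1)=1$. On $[0,1]^2$ let $\tilde P$ be uniform. Let $\tilde Q$ be the product of the law with distribution function $\zeta$ and the uniform law.

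Let $\tilde Z$ be the set of points $(\tilde P(S),\tilde Q(S))$ over all Borel sets $S$. It is symmetric, and it is convex by randomization in the second coordinate. By the Neyman--Pearson lemma its upper boundary is $\zeta$, attained by the sets $[0,x]\times[0,1]$. Thus $\tilde Z=Z$. This gives the sets $\tilde A$ and the admissibility of $(\tilde P,\tilde Q)$. It also shows that the minimal risk of $(\tilde P,\tilde Q)$ at each $t$ is $\inf_\cA R_t$, so \eqref{eq:LV} proves (c).

\subsection*{Part (d): The Linear Term}
Write $\epsilon=V/n$, $\omega=\omega_f(1/n)$ and $s(\theta)=\min\{\theta,\pi/2-\theta\}$. Let $\widehat R_t$ be the empirical version of $R_t$. Then
\begin{equation}\label{eq:split}
\widehat D_f^\cA-D_f=\int X_t\,\mu(dt)-\int(\widehat R_t-R_t)(A_t^*)\,\mu(dt),\qquad X_t=\widehat R_t(A^*_t)-\inf_{A\in\cA}\widehat R_t(A).
\end{equation}
We bound the second integral by $\omega$ and the first by $\beta_f(\epsilon)$. Since $g$ vanishes at both endpoints,
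\begin{equation}\label{eq:gomega}
g(\theta)\le\lceil s(\theta)\sqrt n\,\rceil\,\omega .
\end{equation}

\begin{lemma}\label{lem:linear}
Suppose $A_t$ minimizes $R_t$ over a class $\mathcal B$ containing $\emptyset$ and $\Omega$, and $(t,x)\mapsto 1_{A_t}(x)$ is measurable. Then $\E\big|\int(\widehat R_t-R_t)(A_t)\,\mu(dt)\big|\le C\omega$.
\end{lemma}
\begin{IEEEproof}
The integral equals $(P_n-P)v+(Q_n-Q)v'$, where $v=\int t1_{A_t}\,d\mu$ and $v'=\int(1-t)1_{A_t^{\mathsf c}}\,d\mu$. By symmetry it suffices to treat $v$.

Let $p(t)=P(A_t)$. The function $\gamma\mapsto\max_{A\in\mathcal B}\{Q(A)-\gamma P(A)\}$ is convex, takes values in $[0,1]$, and has subgradient $-p$. Hence $p$ is nonincreasing and $\int_0^1p(t)(1-t)^{-2}dt\le1$. Let $U$ be uniform on $(0,1)$ and put $W=\sup\{t:p(t)>U\}$, with $\sup\emptyset=0$. Then $\Pr(W>t)\le p(t)\le\Pr(W\ge t)$, and so $\E[(1-W)^{-1}]\le2$.

Put $\ell(u)=\int_{(0,u]}t\,\mu(dt)$, so that $\ell(u)\le G(u)/(1-u)$. Split $v=v_1+v_2$ according to $t\le t_n$ or $t>t_n$, where $t_n=\cos^2(n^{-1/2})$. Using $P(A_t\cap A_{t'})\le p(t\vee t')$ and \eqref{eq:gomega}, we obtain
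\begin{align*}
E_P[v_1^2]&\le\E[\ell(W\wedge t_n)^2]\le2\sup_{u\le t_n}\frac{G(u)^2}{1-u}\le2\pi^2n\,\omega^2,\\
E_P[v_2]&\le\E[\ell(W)1_{W>t_n}]\le2\sup_{u>t_n}G(u)\le2\omega .
\end{align*}
Therefore $\E|(P_n-P)v|\le(E_P[v_1^2]/n)^{1/2}+2E_P[v_2]\le C\omega$.
\end{IEEEproof}

This proves \eqref{eq:under}. Indeed, for a finite $\mathcal B\subset\cA$ containing $\emptyset$ and $\Omega$ we have $\widehat D^\cA_f\ge D_f^{\mathcal B}-\int(\widehat R_t-R_t)(A_t)\,d\mu$. Take increasing finite classes whose points $(P(A),Q(A))$ become dense among those of $\cA$. Then $D_f^{\mathcal B}\uparrow D_f^\cA$ by monotone convergence.

\subsection*{Part (d): Overfitting at One Threshold}
The next lemma is a localized VC inequality of the type found in \cite{MN}. We prove it by the offset symmetrization of \cite{LRS}. We use Haussler's theorem \cite{Haussler}: in a class of subsets of $N$ points with VC dimension at most $V$, a subfamily with pairwise Hamming distances above $k\in(0,N]$ has at most $e(V+1)(2eN/k)^V\le(CN/k)^V$ members.

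\begin{lemma}\label{lem:offset}
Let $S$ be measurable, and let $B$ range over the sets $S\cap A$, or over the sets $S\setminus A$, with $A\in\cA$. For $0<h\le1$ and either sign,
\[
\E\sup_B\big\{\pm(P_n-P)(B)-hP(B)\big\}\le C\,\frac\epsilon h\log\Big(e+\frac{h^2P(S)}\epsilon\Big).
\]
In particular, $\E\sup_B\{\pm(P_n-P)(B)\}\le C(hP(S)+\epsilon/h)$. The same bounds hold for $Q$.
\end{lemma}
\begin{IEEEproof}
We have $\pm(P_n-P)-hP=(\pm1+\frac h2)(P_n-P)-\frac h2(P_n+P)$. Replace $P$ by an independent empirical measure and exchange the paired sample points at random. This bounds the expectation by
\[
\frac3n\,\E\sup_B\sum_{i:\,x_i\in B}(\xi_i-h/3),
\]
where the $x_i$ are the sample points and the $\xi_i$ are independent random signs. Condition on the sample, and suppose $N\ge1$ of its points lie in $S$. Put $k=\min\{N,V/h^2\}$ and choose a Hamming $k$-net of the index sets, of size at most $(CN/k)^V$.

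Since $\E\exp(\frac{2h}3(\xi_i-\frac h3))\le1$, the expected maximum over the net is at most $\frac{3V}{2h}\log(CN/k)$. Passing from a set to its nearest net point changes the offset by at most $hk/3$. The differences of the corresponding indicator vectors have Euclidean norm at most $\sqrt k$. Their covering number at radius $u\le\sqrt k$ is at most $(CN/u^2)^{2V}$. By Dudley's entropy integral they contribute at most $C\sqrt{Vk\log(eN/k)}$.

Each of these three terms is at most $C(V/h)\log(e+h^2N/V)$. Jensen's inequality and $\E N=nP(S)$ give the first claim. The second follows from $\log(e+y)\le1+y$.
\end{IEEEproof}

Let $\vartheta=\arcsin\sqrt\eta$, and let $\nu$ be the image of $\lambda$ under $\vartheta$. It has total mass $2$. Put
\[
m_\theta(d)=\nu([\theta-d,\theta+d]),\qquad \rho(\theta,d)=s(\theta)\min\{s(\theta),d\}.
\]

\begin{lemma}\label{lem:local}
For $t=\sin^2\theta\in(0,1)$ and every $\delta>0$,
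\[
\E (X_t)_+\le C\rho(\theta,\delta)\Big[m_\theta(\delta)+\frac{\epsilon}{\delta^2}\sum_{j\ge1}2^{-j}\log\Big(e+\frac{\delta^2m_\theta(2^j\delta)}{\epsilon}\Big)\Big].
\]
\end{lemma}
\begin{IEEEproof}
We use only that $\{\eta>t\}\subset A_t^*\subset\{\eta\ge t\}$. By exchanging $P$ with $Q$ and sets with their complements, we may therefore assume $\theta\le\pi/4$. Then $s(\theta)=\theta$ and $\gamma\le\min\{1,2\theta^2\}$. Define
\[
U(S)=\begin{cases}\E\sup_{A\in\cA}(Q_n-\gamma P_n)(S\cap A),& S\subset (A_t^*)^{\mathsf c},\\ \E\sup_{A\in\cA}(\gamma P_n-Q_n)(S\setminus A),&S\subset A_t^*.\end{cases}
\]
These quantities are nonnegative, and
\[
\widehat R_t(A_t^*)-\widehat R_t(A)=(1-t)\big[(Q_n-\gamma P_n)(A\setminus A_t^*)+(\gamma P_n-Q_n)(A^*_t\setminus A)\big].
\]
Hence $\E(X_t)_+\le\sum U(S)$ for any finite partition of $\Omega$ into such sets. We partition according to the distance from $\vartheta$ to $\theta$.

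\emph{The core.} Let $S$ be either part of $\{|\vartheta-\theta|\le\delta\}$, and put $m=m_\theta(\delta)$. If $\delta\ge\theta$, dropping the negative term gives $U(S)\le Q(S)\le\theta^2m$ for the lower part and $U(S)\le\gamma P(S)\le2\theta^2m$ for the upper part. If $\delta<\theta$, then $Q(S)+\gamma P(S)\le6\theta^2m$. The processes defining $U(S)$ have nonpositive means, so Lemma~\ref{lem:offset} with $h=\delta/\theta$ gives $U(S)\le C(h\theta^2m+\epsilon/h)$. In both cases
\[
U(S)\le C\rho(\theta,\delta)\big(m_\theta(\delta)+\epsilon/\delta^2\big).
\]

Next fix $d>0$, and put $m=m_\theta(2d)$ and $\Lambda=\log(e+d^2m/\epsilon)$. We claim that both parts of the shell $\{d<|\vartheta-\theta|\le2d\}$ satisfy
\begin{equation}\label{eq:shell}
U(S)\le C\rho(\theta,d)\,\epsilon\, d^{-2}\Lambda .
\end{equation}
We use that $\tan x/x$ is increasing, and that $x\log(e+y)\le\log(e+xy)$ for $0\le x\le1$ and $y\geq0$.

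\emph{The lower part.} It is empty unless $d<\theta$. Put $h=d/(2\theta)$. On $S$ we have $r\le(1-2h)^2\gamma$, and hence $(1+h)Q\le(1-h)\gamma P$. On subsets of $S$ it follows that
\[
Q_n-\gamma P_n\le[Q_n-(1+h)Q]+\gamma[(1-h)P-P_n].
\]
Both $h^2Q(S)$ and $\gamma h^2P(S)$ are at most $d^2m$. Lemma~\ref{lem:offset} gives $U(S)\le C\epsilon\Lambda/h$, which is \eqref{eq:shell}.

\emph{The upper part.} It is empty unless $\theta+d<\pi/2$. Put $\theta'=\theta+d/2$, $h=d/(4\theta')\le1/2$ and $\gamma'=\gamma(\theta'/\theta)^2$. Then $\gamma\le\gamma'\le2\theta'^2\le5$. On $S$ we have $r\ge\gamma'(1+2h)^2$, and hence $(1-h)Q\ge(1+h)\gamma'P$. On subsets of $S$ it follows that
\[
\gamma P_n-Q_n\le\frac\gamma{\gamma'}(\gamma'P_n-Q_n)\le\frac{\theta^2}{\theta'^2}\Big(\gamma'[P_n-(1+h)P]+[(1-h)Q-Q_n]\Big).
\]
Since $Q(S)\le16\theta'^2m$, both $h^2Q(S)$ and $\gamma'h^2P(S)$ are at most $d^2m$. Lemma~\ref{lem:offset} gives $U(S)\le C\theta^2\epsilon\Lambda/(\theta'd)$. This implies \eqref{eq:shell}, because $\theta d/\theta'\le2\min\{\theta,d\}$.

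Finally, sum \eqref{eq:shell} over $d=2^j\delta$, $j\ge0$. The inequalities $\rho(\theta,2^j\delta)\le2^j\rho(\theta,\delta)$ and $\log(e+4^jy)\le j\log4+\log(e+y)$ give the stated bound.
\end{IEEEproof}

\subsection*{Part (d): Summation over Thresholds}
We now choose the radius $\delta$ at each threshold. The choice depends on $f$ and not on $\nu$: it makes $J$ the same on all windows.

\begin{lemma}\label{lem:sum}
$\int\E(X_t)_+\,\mu(dt)\le C\beta_f(\epsilon)$.
\end{lemma}
\begin{IEEEproof}
Fix $\tau>\beta_f(\epsilon)$. It suffices to bound the integral by $C\tau$. Since $\E(X_t)_+\le R_t(A_t^*)\le t\wedge(1-t)$, we may assume $\tau\le2G(1/2)=J([0,\pi/2])$.

\emph{Step 1: the windows.} For an interval of $\mathbb R$, let $J$ refer to its intersection with $[0,\pi/2]$. The quantity $J$ is continuous in the endpoints and monotone under inclusion. For $\theta\in[0,\pi/2]$, let $\delta(\theta)$ be the least $\delta$ with $J([\theta-\delta,\theta+\delta])=\tau$. This function is $1$-Lipschitz by monotonicity, and it is bounded away from $0$ by the uniform continuity of $G$.

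Set $\theta_0=0$. While $\theta_i<\pi/2$, put $\delta_i=\delta(\theta_i)$ and $\theta_{i+1}=\theta_i+\delta_i/2$. The finitely many cells $[\theta_i,\theta_{i+1})$ cover $(0,\pi/2)$. Write $LB_i=[\theta_i-L\delta_i,\theta_i+L\delta_i]$, $B_i=1B_i$ and $w_i=\epsilon/\delta_i^2$. The points $\theta_i$ with $\delta_i\ge\ell$ are $\ell/2$-separated, so for all $x\in\mathbb R$ and $K,\ell>0$,
\begin{equation}\label{eq:count}
\#\{i:\ \delta_i\ge\ell,\ |\theta_i-x|\le K\ell\}\le4K+1 .
\end{equation}

Let $\theta\in(0,\pi/2)$ lie in the $i$th cell, and put $u=\min\{s(\theta),\delta_i/2\}$. Then $\theta\pm u\in B_i\cap[0,\pi/2]$, and
\[
|\sin^2(\theta\pm u)-\sin^2\theta|=\sin u\,\sin(2\theta\pm u)\ge\sin u\,\sin s(\theta)\ge c\rho(\theta,\delta_i).
\]
By \eqref{eq:J}, the $\mu$-integral of $\rho(\theta,\delta_i)$ over the cell is at most $CJ(B_i)=C\tau$. Applying Lemma~\ref{lem:local} with $\delta=\delta_i/4$ on each cell gives
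\begin{equation}\label{eq:cells}
\int\E(X_t)_+\,d\mu\le C\tau\Big[\sum_i\nu(\tfrac34B_i)+\sum_{j\ge1}2^{-j}\sum_iw_i\log\Big(e+\frac{\nu(2^jB_i)}{w_i}\Big)\Big].
\end{equation}
If $x\in\frac34B_i\cap[0,\pi/2]$, then $\delta_i/4\le\delta(x)\le7\delta_i/4$. Hence $\delta_i\ge\frac47\delta(x)$ and $|\theta_i-x|\le3\delta(x)$. By \eqref{eq:count} this happens for at most $22$ indices, so the first sum in \eqref{eq:cells} is at most $44$.

\emph{Step 2: $\sum_iw_i\le C$.} Go through the $B_i$ in order of increasing radius, and keep each one that is disjoint from those already kept. The kept intervals, intersected with $[0,\pi/2]$, have $J=\tau>\beta_f(\epsilon)$ and lengths at most $2\delta_l$. By the definition of $\beta_f$, this forces $\sum_{\rm kept}w_l\le4$.

Every $B_i$ meets a kept $B_l$ with $\delta_l\le\delta_i$. For given $l$ and $j\ge0$, at most $17$ such indices have $2^j\delta_l\le\delta_i<2^{j+1}\delta_l$, by \eqref{eq:count}. Thus $\sum_iw_i\le17\sum_{j\ge0}4^{-j}\sum_{\rm kept}w_l\le C$.

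\emph{Step 3: the logarithmic terms.} Fix $L=2^j$. Consider the half-open dyadic intervals with length in $[2L\delta_i,4L\delta_i)$. At most two of them meet $LB_i$; let $I_i$ be one of these with the larger $\nu$-mass. For a dyadic interval $I$ put $x_I=\nu(I)|I|^2/(L^3\epsilon)$. Then
\[
\nu(LB_i)/w_i\le Lx_{I_i},\qquad w_i\le16L^2\epsilon/|I_i|^2 .
\]
If $I_i=I$, then $\delta_i>|I|/(4L)$ and $\theta_i$ is within $|I|$ of the center of $I$. By \eqref{eq:count}, each $I$ occurs for at most $16L+1$ indices. Therefore
\begin{align*}
\sum_iw_i\log\Big(e+\frac{\nu(LB_i)}{w_i}\Big)&\le\log(e+L)\sum_iw_i+C\sum_{I:\,x_I>1}\frac{L^3\epsilon}{|I|^2}\log x_I\\
&\le Cj+C\sum_{I:\,x_I>1}\nu(I)\,x_I^{-1/2},
\end{align*}
where we used $\log x\le\sqrt x$. When $I$ is replaced by its parent, $x_I$ is multiplied by at least $4$. So the sum of $x_I^{-1/2}$ over the intervals with $x_I>1$ that contain a given point is at most $2$. Integrating against $\nu$ shows that the last sum is at most $4$. The bracket in \eqref{eq:cells} is thus at most $44+C\sum_jj2^{-j}$.
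\end{IEEEproof}

Lemmas \ref{lem:linear} and \ref{lem:sum}, applied to \eqref{eq:split}, prove \eqref{eq:over}. This completes the proof of Theorem~\ref{thm:main}.

\begin{IEEEproof}[Proof of Corollary \ref{cor:BKP}]
Part (a) for the pair $(P_n,Q_n)$ gives $\widehat D_{\Phi,\cT}\le\widehat D^\cA_f$, so \eqref{eq:over} bounds the upper deviation. For the lower deviation, normalize $f'(1)=0$. Then
\[
\phi^*=\int(1_{r>\gamma}-1_{1>\gamma})f''(d\gamma),\qquad f^*(\phi^*)=\int\gamma(1_{r>\gamma}-1_{1>\gamma})f''(d\gamma).
\]
The empirical objective at $\phi^*$ therefore equals $D_f-\int(\widehat R_t-R_t)(A_t^*)\,d\mu$. It is at most $\widehat D_{\Phi,\cT}$, and Lemma~\ref{lem:linear} applies.
\end{IEEEproof}

\appendices

\section{Minimax Lower Bounds}\label{app:lower}

We use Le Cam's method and Ingster's $\chi^2$ computation for mixtures \cite{Tsybakov,IS}. Suppose $D_f$ is constant on each of two families of pairs, with values differing by $\Delta$. Then every estimator has maximal risk at least $\frac\Delta2(1-\mathrm{TV})$, where TV is the total variation distance between any two mixtures of the respective sample laws. Moreover, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and $1-\mathrm{TV}$ is at least half the squared Hellinger affinity.

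\begin{lemma}\label{lem:two}
For $f\in\mathcal F_1(0,\infty)$ of bounded type, the minimax risk over $\cP(\cA_V)$ is at least $c\omega$.
\end{lemma}
\begin{IEEEproof}
Give the layers $0,1,2$ the masses
\[
P_\theta=(1-\tfrac12\cos^2\theta,\ \tfrac12\cos^2\theta,\ 0),\qquad Q_\theta=(0,\ \tfrac12\sin^2\theta,\ 1-\tfrac12\sin^2\theta),
\]
spread uniformly on each layer. Then $\eta$ takes the values $0,\sin^2\theta,1$. So the pair lies in $\cP(\cA_V)$, and $D_f=2G(1/2)-g(\theta)/2$ by \eqref{eq:DG}. Each measure is the image of a Bernoulli$(\sin^2\theta)$ law under a fixed Markov kernel. For $|\theta-\theta'|\le n^{-1/2}$, the affinity of the sample laws is therefore at least $\cos^{2n}(\theta-\theta')\ge(1-\frac1{2n})^{2n}\ge\frac14$.
\end{IEEEproof}

\begin{lemma}\label{lem:block}
Let $f\in\mathcal F_1(0,\infty)$ be of bounded type and let $0<m\le1$. Suppose the intervals $I_1,\dots,I_K$ have disjoint interiors and satisfy
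\[
J(I_k)\ge\tau,\qquad\sum_k|I_k|^{-2}\ge\frac{mn}{2V},\qquad K\le33Ve^{V/2}.
\]
Then the minimax risk over $\cP(\cA_V)$ is at least $cm\tau$. If the intervals lie in $[\pi/4,\arctan\sqrt\Gamma]$, the same bound holds over the pairs with $r\le\Gamma$ and $Q(r>1)\le m$, and $f$ need only be of bounded type on $(0,\Gamma)$.
\end{lemma}
\begin{IEEEproof}
Order the intervals from left to right, and let $[t_k-e_k,t_k+e_k]$ be the image of $I_k$ under $\sin^2$. On this image $t(1-t)\le4t_k(1-t_k)$. Since $dt/d\theta=2\sqrt{t(1-t)}$, we get $e_k^2\le4t_k(1-t_k)|I_k|^2$.

Fix a small constant $c_0\le1/80$ and put $m_k=c_0m|I_k|^{-2}/\sum_l|I_l|^{-2}$. For $1\le k\le K$, let $\lambda$ spread mass $m_k$ uniformly on layer $k$. Under the null hypothesis, set $\eta=t_k$ on that layer. Under the alternative, set $\eta=t_k+e_k\chi_{w_k}$, where the $w_k$ are independent and uniform on $\{0,1\}^V\setminus\{0\}$. The layer masses of $P$ and $Q$ are the same in both cases. Put the remaining $P$-mass on layer $0$ and the remaining $Q$-mass on layer $K+1$. For the last assertion of the lemma, put both remainders uniformly on layer $0$, where then $r\le1$.

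In every case $\eta$ is nondecreasing in the lexicographic order of $(z,\chi_{w_z}(x))$. Hence all these pairs lie in $\cP(\cA_V)$. By \eqref{eq:DG}, every alternative exceeds the null value of $D_f$ by $\frac12\sum_km_kJ(I_k)\ge c_0m\tau/2$.

The functions $\chi_w$, $w\ne0$, are centered and orthonormal. If $w'$ is an independent copy of $w$, the mixture of alternatives therefore satisfies
\begin{align*}
1+\chi^2&=\E\Big[\Big(1+\sum_k\frac{m_ke_k^2}{t_k}1_{w_k=w'_k}\Big)^n\Big(1+\sum_k\frac{m_ke_k^2}{1-t_k}1_{w_k=w_k'}\Big)^n\Big]\\
&\le\E\exp\Big(8c_0V\sum_k1_{w_k=w_k'}\Big)\le\exp\Big(K\,\frac{e^{8c_0V}-1}{2^V-1}\Big).
\end{align*}
The last exponent is at most $Cc_0V^2e^{(0.6-\log2)V}\le Cc_0$. A small universal $c_0$ gives $\chi^2\le1$.
\end{IEEEproof}

Put $\sigma=\sqrt{t(1-t)}$. In \eqref{eq:J} we have $t-u\le2\sigma|I|$ if $t\le1/2$, and $v-t\le2\sigma|I|$ if $t\ge1/2$. Hence, with $I^\circ$ the interior of $I$,
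\begin{equation}\label{eq:Jsigma}
J(I)\le2|I|\int_{I^\circ}\sigma\,d\mu .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Take a family as in the definition of $\beta_f(V/n)$, with $\min_kJ(I_k)=\tau$. By Lemma~\ref{lem:two}, it suffices to show that either the minimax risk is at least $c\tau$, or $\tau\le C\omega$. Let $y_1\ge y_2\ge\cdots$ be the reciprocal lengths of the intervals. If $y_1\ge\sqrt n$, then $\tau\le2\omega$ by \eqref{eq:J}. So assume $y_1<\sqrt n$.

Put $K=\lceil32V\log^2(en)\rceil$. The assumption on $V$ gives $K\le33Ve^{V/2}$. If $\sum_{k\le K}y_k^2\ge n/(2V)$, Lemma~\ref{lem:block} applies with $m=1$. Otherwise
\[
\frac n{2V}\le\sum_{k>K}y_k^2\le y_K\sum_ky_k\le\frac1K\Big(\sum_ky_k\Big)^2,
\]
and so $\sum_ky_k\ge4\sqrt n\log(en)$. Discard the leftmost and the rightmost interval. This lowers the sum by at most $2\sqrt n$, and the remaining intervals lie in $\{s\ge n^{-1/2}\}$. By \eqref{eq:Jsigma},
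\[
\tau\sqrt n\log(en)\le\int_{\{s\ge n^{-1/2}\}}\sigma\,d\mu .
\]
The domain of integration is covered by at most $C\log(en)$ sets $O=[x,\min\{2x,\pi/4\}]$ with $x\ge n^{-1/2}$, together with their mirror images. On $O$ we have $\sigma\le2x$. By the definition of $G$ and \eqref{eq:gomega}, $\frac12\sin^2x\;\mu(O)\le g(x)\le2x\sqrt n\,\omega$. Hence $\int_O\sigma\,d\mu\le C\sqrt n\,\omega$, and the same holds for the mirror images. Thus $\tau\le C\omega$.
\end{IEEEproof}

\section{Derivation of the Rates in Theorem \ref{thm:rates}}\label{app:rates}

Here constants may depend on $\alpha$, $p$ and $L$. Recall that $\epsilon=V/n$.

\medskip\noindent\textbf{1.} \emph{A general upper bound.}
Suppose $f''$ has a density. Put $\kappa(\theta)=\gamma(1+\gamma)f''(\gamma)1_{a<\gamma<b}$, so that $\sigma\,d\mu=2\kappa\,d\theta$. By \eqref{eq:Jsigma} and H\"older's inequality,
\begin{equation}\label{eq:holder}
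|I|^{-2}J(I)^{3/2}\le8\int_I\kappa^{3/2}\,d\theta .
\end{equation}
Also $G(u)\le2\sqrt{u(1-u)}\,\|\kappa\|_1$, because a minimum is at most a geometric mean. Concavity gives $|G'(u)|\le G(u)/(u(1-u))$, so $|g'|\le4\|\kappa\|_1$. Therefore
\begin{equation}\label{eq:kappa}
\beta_f(\epsilon)\le4\|\kappa\|_{3/2}\,\epsilon^{2/3},\qquad\omega\le4\|\kappa\|_1\,n^{-1/2}.
\end{equation}

\medskip\noindent\textbf{2.} \emph{A general lower bound.}
Suppose $f(0)<\infty$ and $f''\ge F$ on $(\Gamma/2,\Gamma)$, where $\Gamma\ge2$. Let $0<m\le1$ and assume $n':=mn/\Gamma\ge V$. We claim that the minimax risk over the pairs in $\cP(\cA_V)$ with $r\le\Gamma$ and $Q(r>1)\le m$ is at least
\begin{equation}\label{eq:smoothlower}
c\,m\Gamma F\big[(V/n')^{2/3}+(n')^{-1/2}\big].
\end{equation}

For the second term, use two layers with $Q=(1-\frac m2,\frac m2)$ and $P=(1-y,y)$, where $\frac m{2\Gamma}\le y\le\frac{3m}{4\Gamma}$. The two likelihood ratios satisfy $r_0\le1$ and $2\Gamma/3\le r_1\le\Gamma$. Hence $|dD_f/dy|=\int_{r_0}^{r_1}\gamma f''(\gamma)\,d\gamma\ge cF\Gamma^2$. Compare $y=\frac m{2\Gamma}$ with $y=\frac m{2\Gamma}+\frac m{4\Gamma}(n')^{-1/2}$. The $\chi^2$ divergence per observation is at most $1/(4n)$, so Le Cam's method gives the second term.

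The second term dominates if $n'\ge V^4$. Otherwise $K=\lceil(n'/V)^{1/3}\rceil\le V$. The angles with $\Gamma/2\le\gamma\le\Gamma$ form an interval of length between $c\Gamma^{-1/2}$ and $\Gamma^{-1/2}$. Cut it into $K$ equal pieces $I_k$. Then $\sum_k|I_k|^{-2}\ge K^3\Gamma\ge mn/V$. In the coordinate $t$, each piece has length at least $c/(\Gamma K)$, and $\mu$ has density $(1+\gamma)^3f''(\gamma)\ge\Gamma^3F/8$. Thus $J(I_k)\ge c\Gamma F/K^2$, and Lemma~\ref{lem:block} gives the first term.

\medskip\noindent\textbf{3.} \emph{Total variation.}
Here $G(u)=\min\{u,1-u\}$, so $\omega\le n^{-1/2}$ and $J(I)\le2|I|$. At most one interval in a family has $J>0$, so $\beta_f(\epsilon)\le2\sqrt\epsilon$. The interval of length $\sqrt\epsilon$ centered at $\pi/4$ has $J=\sin\sqrt\epsilon$. Lemma~\ref{lem:block} gives the lower bound.

\medskip\noindent\textbf{4.} \emph{The case $0<\alpha<1$.}
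Put $q=\min\{\alpha,1-\alpha\}$. We have
\[
g=\frac{\sin^{2\alpha}\theta\,\cos^{2-2\alpha}\theta}{\alpha(1-\alpha)},\qquad\kappa=\sin^{2\alpha-2}\theta\,\cos^{-2\alpha}\theta\le Cs^{2q-2}.
\]
The function $g$ is H\"older continuous with exponent $2q$. Hence $\omega\le Cn^{-q}$, and $J(I)\ge\tau$ implies $|I|\ge\ell:=c\tau^{1/(2q)}$. In a family of such intervals, all but the two outermost lie in $\{s\ge\ell\}$. By \eqref{eq:holder},
\[
\sum_k|I_k|^{-2}\le2\ell^{-2}+C\tau^{-3/2}\ell^{3q-2}\le C\tau^{-1/q}.
\]
Thus $\beta_f(\epsilon)\le C\epsilon^q$. Conversely, $\mu$ has density $t^{\alpha-2}(1-t)^{-\alpha-1}$. So $J([0,\sqrt\epsilon])\ge c\epsilon^\alpha$ and $J([\frac\pi2-\sqrt\epsilon,\frac\pi2])\ge c\epsilon^{1-\alpha}$. Apply Lemma~\ref{lem:block} to each of these intervals separately.

\medskip\noindent\textbf{5.} \emph{Jensen--Shannon, Le Cam, and bounded ratios.}
For the first two, $f''$ is a multiple of $1/(\gamma(1+\gamma))$ or of $(1+\gamma)^{-3}$, so $\kappa$ is bounded. Use \eqref{eq:kappa}, and \eqref{eq:smoothlower} with $\Gamma=2$ and $m=1$. The range $n<2V$ follows because the minimax risk is nonincreasing in $n$.

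For $\alpha\ge1$ and $(a,b)=(0,M)$, we have $\kappa\le\cos^{-2\alpha}\theta\;1\{\cos^2\theta>1/(M+1)\}$. Hence $\|\kappa\|_{3/2}\le CM^{\alpha-1/3}$ and $\|\kappa\|_1\le CM^{\alpha-1/2}$. Use \eqref{eq:kappa}, and \eqref{eq:smoothlower} with $\Gamma=M$, $m=1$ and $F=cM^{\alpha-2}$.

\medskip\noindent\textbf{6.} \emph{Moment conditions.}
For the lower bound, put $L_0=\min\{1,L-1\}$ and $m=L_0\Gamma^{1-p}$. The pairs in \eqref{eq:smoothlower} then satisfy $E_P[r^p]\le1+m\Gamma^{p-1}\le L$. Suppose $n\ge2^pV/L_0$. The choice $\Gamma=2$ gives $c(\epsilon^{2/3}+n^{-1/2})$, and the choice $\Gamma=(L_0/\epsilon)^{1/p}$ gives $c\epsilon^{1-\alpha/p}$. Smaller $n$ follow by monotonicity.

For the upper bound, split $f''$ at $2$ and at $M=3\epsilon^{-1/p}$. The part on $(0,2]$ is the second derivative of an element of $\mathcal F_1(0,\infty)$ with bounded $\kappa$. It contributes at most $C(\epsilon^{2/3}+n^{-1/2})$. By Markov's inequality, $Q(r\ge\gamma)\le L\gamma^{1-p}$. The omitted part therefore contributes at most $L\int_M^\infty\gamma^{\alpha-p-1}d\gamma\le C\epsilon^{1-\alpha/p}$.

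On $(2,M)$ we use \eqref{eq:split}, where now $X_t\ge0$ almost surely. Up to signs, the linear term is $(P_n-P)v+(Q_n-Q)v'$, where
\[
v=\int_2^M1_{r>\gamma}\,\gamma^{\alpha-1}d\gamma\le(r\wedge M)^\alpha,\qquad v'=\int_2^M1_{r>\gamma}\,\gamma^{\alpha-2}d\gamma .
\]
Both $\|v\|_{L^2(P)}$ and $\|v'\|_{L^2(Q)}$ are at most $CM^{(\alpha-p/2)_+}$; for $v'$ this follows from Minkowski's inequality. The linear term thus contributes at most $C(n^{-1/2}+\epsilon^{1-\alpha/p})$.

It remains to integrate $\E X_t$ over $2<\gamma<M$. Cover this range by the sets $O_x=\{x\le\frac\pi2-\theta\le2x\}$, where $x=2^{-i}\pi/8$, $i\geq0$, and $x\ge c\epsilon^{1/(2p)}$. On $O_x$ we have $d\mu\le Cx^{-2\alpha-1}d\theta$. Apply Lemma~\ref{lem:local} with $\delta=hx$, where $h=(\epsilon x^{-2p})^{1/3}\le C$. Then $\rho(\theta,\delta)\le2hx^2$ and $\epsilon/\delta^2=hx^{2p-2}$.

The moment bound gives $\nu([\frac\pi2-y,\frac\pi2])\le Cy^{2p-2}$ for all $y>0$. By Fubini's theorem, for $j\ge0$,
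\[
\frac1x\int_{O_x}m_\theta(2^j\delta)\,d\theta\le2^{j+1}h\;\nu\big([\tfrac\pi2-2x-2^j\delta,\tfrac\pi2]\big)\le C2^{j(2p-1)}\frac{\epsilon}{\delta^2}.
\]
By Jensen's inequality, the average over $O_x$ of the bracket in Lemma~\ref{lem:local} is at most $C\epsilon/\delta^2$. Hence
\[
\int_{O_x}\E X_t\,d\mu\le Ch^2x^{2p-2\alpha}=C\epsilon^{2/3}x^{2p/3-2\alpha}.
\]
The sum over $x$ is geometric. It is at most $C\epsilon^{2/3}$ if $p>3\alpha$, and at most $C\epsilon^{1-\alpha/p}$ if $p<3\alpha$. This completes the proof of Theorem~\ref{thm:rates}.

\end{document}
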